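# A Short Proof of Identifiability in Nonlinear Independent Component Analysis for Time-Dependent Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schell and Oberhauser proved that a stochastic process with independent components and non-degenerate two-time distributions is determined by any smooth invertible mixture of it, up to the order and a monotone scaling of its components. We give a shorter proof. Differentiating the two-time log-density in a source coordinate at one time and in a demixed coordinate at the other leaves a scalar identity with one term on each side. If two sources remain mixed, this identity forces an excluded Gaussian-like form on a density. No eigenvalue argument is needed. The same identity settles their two other classes of sources in a few lines each, and the transformations need only be $C^1$.

*MSC2020:* 62H25, 62M99. *Keywords:* blind source separation, nonlinear ICA, identifiability.

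## 1. Introduction

Suppose that $d$ independent signals $S=(S^1,\dots,S^d)$ can be measured only through an unknown invertible map $f$, so that the recorded signal is

$$X=f(S).\tag{1}$$

Independent Component Analysis (ICA) tries to undo $f$ by finding an invertible $h$ for which the components of $h(X)$ are independent again. This raises the question:

> *When does the independence of its components force $h(X)$ to equal $S$, apart from the order and scale of these components?*

Some condition on the source is necessary.

**Example 1.1.** Let $S^1,S^2$ be independent standard Brownian motions. Every rotation of $S=(S^1,S^2)$ has independent components, so independence does not single out $S$. For $0<s<t$, the density of $(S^i_s,S^i_t)$ has the form $\varsigma_1(x)\varsigma_2(y)\exp(xy/(t-s))$. We will see that this form, in suitably rescaled coordinates, is the only obstruction for temporally dependent sources. ◆

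For linear mixtures, Comon [1] answered the question by means of the Darmois–Skitovich theorem. For nonlinear mixtures of a single random vector, independence is too weak a criterion [5]. Hyvärinen and Morioka [4] discovered that dependence over time can restore identifiability. Schell and Oberhauser [9] repaired and generalised their result, obtaining identifiability for three classes of sources, called $\alpha$-, $\beta$- and $\gamma$-contrastive. This note contributes the following.

**A Short Proof for $\alpha$-Contrastive Sources.** We derive the main theorem [9, Theorem 2] from a scalar identity restricted to one coordinate line (Theorem 1).

**One Identity for All Three Classes.** The same identity gives the $\beta$- and $\gamma$-contrastive cases [9, Theorem 3] (Theorem 2).

Section 2 summarises the simplification, and Section 3 sets up the source model. Section 4 contains the proofs and a comparison with earlier work, and Section 5 concludes. The appendix proves two routine lemmas and gives an example on how the theorem's converse must be read. No result of [9] is used. Its statements are numbered as in the arXiv version.

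## 2. Summary of Contribution

### 2.1. Identifiability (Theorems 1, 2)

The task is to show that the Jacobian of $\varrho=h\circ f$ is monomial, that is, has exactly one non-zero entry in each row and column.

The proof in [9] obtains a functional equation from a logistic regression and differentiates it into a matrix congruence. Three instances of the congruence are combined into a similarity of diagonal matrices. Most of the work then goes into constructing a dense set of points at which all $d$ eigenvalues can be made distinct.

Here we suppose that two entries in one column of $J_\varrho^{-1}$ are non-zero, and solve for the density of one of the two sources concerned. It comes out in the excluded form, which ends the proof. The tools are the change of variables formula and the chain rule.

### 2.2. Notation

| Symbol | Meaning |
|---|---|
| $[d]$ | the set $\{1,\dots,d\}$ |
| $\pi_i$ | the projection of $\mathbb R^d$ onto its $i$-th coordinate |
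| $J_\varphi$ | the Jacobian $(\partial_j\varphi_i)_{ij}$ of $\varphi$ |
| box | a product of non-empty open intervals |
| $\mathfrak p=(s,t)$ | a pair of times with $s<t$ |
| IC | having mutually independent component processes |

## 3. The Source Model: Basic Notions and Assumptions

Let $S=(S_t)_{t\in\mathbb I}$ be a process in $\mathbb R^d$ with continuous paths on a compact interval $\mathbb I$. Its *spatial support* is
$$D_S=\overline{\textstyle\bigcup_{t\in\mathbb I}\operatorname{supp}(S_t)}.$$
We keep the standing assumption of [9].

**Assumption 1.** The connected components of $D_S$ are convex.

Independence enters only through the following standard fact.

**Lemma 1.** *Let $Z_1,\dots,Z_d$ be independent random vectors whose joint law has a positive continuous density $p$ near some point. Then near that point $p(z)=\prod_l p_l(z_l)$, where $p_l$ is a positive continuous local density of $Z_l$.*

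*Proof.* See Appendix A.1. ∎

Let $S$ be IC and $\mathfrak p=(s,t)$. Call $(u,v)\in\mathbb R^d\times\mathbb R^d$ *$\mathfrak p$-regular* if each $(S^i_s,S^i_t)$ has a positive $C^2$ density $\zeta^i_{\mathfrak p}$ near $(u_i,v_i)$. By Lemma 1, this is equivalent to $(S_s,S_t)$ having such a density near $(u,v)$. It implies $u,v\in D_S$. At regular points we write
$$\xi^i_{\mathfrak p}(x,y)=\partial_x\partial_y\log\zeta^i_{\mathfrak p}(x,y).$$

**Definition 1 (Pseudo-Gaussian, Separable).** A function $\varsigma$ on an open subset of $\mathbb R^2$ is *pseudo-Gaussian* if it can be written as
$$\varsigma(x,y)=\varsigma_1(x)\,\varsigma_2(y)\exp\big(\pm\varsigma_3(x)\varsigma_3(y)\big),$$
and *separable* if this is possible with $\varsigma_3=0$. It is *strictly non-Gaussian* (*strictly non-separable*) if none of its restrictions to non-empty open sets is pseudo-Gaussian (separable).

A function on a rectangle whose mixed derivative vanishes is a function of $x$ plus a function of $y$. In particular, $\zeta^i_{\mathfrak p}$ is separable on any rectangle on which $\xi^i_{\mathfrak p}\equiv0$.

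## 4. Identifiability of Nonlinearly Mixed Sources

Throughout, $X=f(S)$, where $f$ is a $C^1$-diffeomorphism on an open superset of $D_S$, and $h$ is a $C^1$-diffeomorphism on an open superset of $D_X$. Continuity gives $f(D_S)\subseteq D_X$. Hence $\varrho=h\circ f$ is a $C^1$-diffeomorphism on an open superset of $D_S$. Put
$$g=\varrho^{-1},\qquad Y=h(X)=\varrho(S).$$

### 4.1. Overview

For an index $k\in[d]$, which we suppress in the notation, define the continuous functions
$$a_i=\partial_i\varrho_k,\qquad b_i=(\partial_kg_i)\circ\varrho\qquad(i\in[d]).$$
These form the $k$-th row of $J_\varrho$ and the $k$-th column of $J_\varrho^{-1}$. Our aim is to show that
$$b_i\,b_j=0\qquad\text{for every $k$ and all } i\neq j.\tag{2}$$

Lemma 3 below links $a_i$ at one point to $b_i$ at another through $\xi^i_{\mathfrak p}$. If (2) fails, comparing the links for $i$ and $j$ shows that $\xi^i_{\mathfrak p}(x,y)=m(x)n(y)$ on a small square. Exchanging the roles of the two points gives $\xi^i_{\mathfrak p}(x,y)=m(y)n(x)$. Thus $m$ is a multiple of $n$, and the density is pseudo-Gaussian there.

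### 4.2. Main Theorem

**Definition 2 (Monomial Transformations).** A map $\varphi$ is *monomial on* $G\subseteq\mathbb R^d$, written $\varphi\in\mathrm{DP}_d(G)$, if on each connected component $C$ of $G$ it has the form
$$\varphi(u)=\big(\alpha_1(u_{\sigma(1)}),\dots,\alpha_d(u_{\sigma(d)})\big).\tag{3}$$
Here $\sigma$ is a permutation, and each $\alpha_k$ is $C^1$ with non-vanishing derivative on the interval $\pi_{\sigma(k)}(C)$. The latter is no condition if that interval is a point. For paths $x,\tilde x$, we write $\tilde x\in\mathrm{DP}_d\cdot x$ if $\tilde x=\varphi(x)$ for some $\varphi$ that is monomial on $\{x_t:t\in\mathbb I\}$.

**Lemma 2.** *If (2) holds on a dense subset of $D_S$, then $\varrho\in\mathrm{DP}_d(D_S)$, and $Y\in\mathrm{DP}_d\cdot S$ almost surely.*

*Proof.* See Appendix A.2. ∎

**Definition 3 ($\alpha$-Contrastive).** The process $S$ is *$\alpha$-contrastive* if it is IC and there are time pairs $\mathfrak p\in\mathcal P$ and open sets $D_{\mathfrak p}\subseteq\mathbb R^d$, with union dense in $D_S$, such that the following holds for each $\mathfrak p\in\mathcal P$. On $\pi_i(D_{\mathfrak p})^2$, the density $\zeta^i_{\mathfrak p}$ exists and is

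- positive, $C^2$ and strictly non-separable for every $i$;
- strictly non-Gaussian for every $i$ with at most one exception.

**Remark 4.1.** Every source that is $\alpha$-contrastive in the sense of [9, Definition 6] satisfies Definition 3. There, the two strictness conditions are imposed only off a closed nullset. This is equivalent, because removing a closed nullset from a non-empty open set leaves a non-empty open set. It is also required there that $\xi^i_{\mathfrak p}(x,x)\ne0$ for almost every $x$, which we do not need.

**Theorem 1.** *Let $S$ be $\alpha$-contrastive.*

*(i) If $h(X)$ is IC, then $h\circ f\in\mathrm{DP}_d(D_S)$, and $h(X)\in\mathrm{DP}_d\cdot S$ almost surely.*

*(ii) Conversely, if $h(X)=\varphi(S)$ almost surely for one non-random map $\varphi$ of the form (3), then $h(X)$ is IC.*

*In particular, if $D_S$ is connected, then $h(X)$ is IC if and only if $h\circ f\in\mathrm{DP}_d(D_S)$.*

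**Remark 4.2.** This is [9, Theorem 2], with $C^1$ in place of $C^2$ transformations. That theorem is phrased as an equivalence, and its converse direction is treated as evident. The converse has to be read as in (ii): it is false if the scalings may depend on the path, or on the component of $D_S$ (Appendix A.3).

The proof rests on the following identity.

**Lemma 3.** *Let $S$ and $Y$ be IC, let $(u,v)$ be $\mathfrak p$-regular, and fix $k$. Then there is a number $q$ such that, for all $i\in[d]$,*
$$q\,a_i(u)=\xi^i_{\mathfrak p}(u_i,v_i)\,b_i(v),\tag{4}$$
$$q\,a_i(v)=\xi^i_{\mathfrak p}(u_i,v_i)\,b_i(u).\tag{5}$$

*Proof.* Write $\mathfrak p=(s,t)$. Near the given point and its image under $\varrho\times\varrho$, respectively, set
$$L(u,v)=\sum_j\log\zeta^j_{\mathfrak p}(u_j,v_j),\qquad M(y,z)=L\big(g(y),g(z)\big).$$
The derivatives $\partial_{y_l}\partial_{z_r}M=\partial_{z_r}\partial_{y_l}M$ exist and are continuous, since $L$ is $C^2$ and each copy of $g$ is differentiated only once.

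By change of variables, $(Y_s,Y_t)$ has the local log-density
$$M(y,z)+\log|\det J_g(y)|+\log|\det J_g(z)|.$$
By Lemma 1 this is a sum of functions of the individual pairs $(y_l,z_l)$. So for $l\neq r$, the function $M$ is a sum of terms none of which involves both $y_l$ and $z_r$. Its mixed second difference in these two variables therefore vanishes, and $\partial_{y_l}\partial_{z_r}M=0$.

Now differentiate the identity $M(\varrho(u),z)=L(u,g(z))$ in $z_k$ and then in $u_i$:
$$\sum_l\partial_{y_l}\partial_{z_k}M\cdot\partial_i\varrho_l(u)=\sum_j\partial_{u_i}\partial_{v_j}L\cdot\partial_kg_j(z).$$
Only $l=k$ survives on the left, and only $j=i$ on the right. At $z=\varrho(v)$ this is (4), with $q=\partial_{y_k}\partial_{z_k}M(\varrho(u),\varrho(v))$. Differentiating $M(y,\varrho(v))=L(g(y),v)$ in $y_k$ and $v_i$ gives (5) with the same $q$. ∎

*Proof of Theorem 1.* Part (ii) holds because functions of independent processes are independent.

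For (i), it suffices by Lemma 2 to prove (2) on each $D_{\mathfrak p}$. Fix $\mathfrak p$ and drop it from $\zeta^i_{\mathfrak p}$ and $\xi^i_{\mathfrak p}$. Suppose that, for some $k$ and $i\ne j$, we have $b_ib_j\ne0$ at a point of $D_{\mathfrak p}$, and hence on a box $U=I_1\times\dots\times I_d\subseteq D_{\mathfrak p}$. Every point of $U\times U$ is $\mathfrak p$-regular. At least one of $\zeta^i,\zeta^j$ is strictly non-Gaussian, say $\zeta^i$.

As $\zeta^j$ is not separable on $I_j^2$, there are $u,v\in U$ with $\xi^j(u_j,v_j)\ne0$. Then $a_j(u)\neq0$ by (4). Let $\ell(x)$ be the point $u$ with its $i$-th coordinate replaced by $x$. On an open interval $I\subseteq I_i$ around $u_i$ on which $a_j\circ\ell$ has no zero, define the continuous functions
$$m=\xi^j(u_j,u_j)\cdot\frac{a_i}{a_j}\circ\ell,\qquad n=\frac{b_j}{b_i}\circ\ell .$$

Let $x,y\in I$. At the point $(\ell(x),\ell(y))$, equation (4) for the indices $i$ and $j$ reads
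$$q\,a_i(\ell(x))=\xi^i(x,y)\,b_i(\ell(y)),\qquad q\,a_j(\ell(x))=\xi^j(u_j,u_j)\,b_j(\ell(y)).$$
Eliminating $q$ gives $\xi^i(x,y)=m(x)n(y)$. In the same way, (5) gives $\xi^i(x,y)=m(y)n(x)$. Since $n$ has no zero, $m/n$ is a constant $c$, and so
$$\xi^i(x,y)=c\,n(x)\,n(y)\qquad\text{on } I^2.$$

Let $N$ be a primitive of $n$. Then $\log\zeta^i(x,y)-cN(x)N(y)$ has vanishing mixed derivative on $I^2$. Hence $\zeta^i$ is pseudo-Gaussian on $I^2$, with $\varsigma_3=\sqrt{|c|}\,N$. This is a contradiction. ∎

### 4.3. An Extension to Several Time Pairs

The other two classes of [9, Definition 7] compare different time pairs. Write $\delta^i_{\mathfrak p}(x)=\xi^i_{\mathfrak p}(x,x)$.

**Definition 4 ($\beta$-, $\gamma$-Contrastive).** Let $S$ be IC.

- $S$ is *$\beta$-contrastive* if $D_S$ is the closure of its interior and every non-empty open $U\subseteq D_S$ contains a non-empty open $\tilde U$ with the following property. There are $\mathfrak p,\mathfrak p'$ such that $(u,u)$ is $\mathfrak p$- and $\mathfrak p'$-regular for all $u\in\tilde U$, and for each $i$ the functions $\delta^i_{\mathfrak p},\delta^i_{\mathfrak p'}$ on $\pi_i(\tilde U)$ are almost everywhere non-zero and not proportional.

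- $S$ is *$\gamma$-contrastive* if for each $u$ in a dense open subset $\mathcal U$ of $D_S$ there are $v,\mathfrak p_0,\mathfrak p_1,\mathfrak p_2$ with the following property. The points $(u,v)$, $(u,u)$, $(v,v)$ are regular for $\mathfrak p_0,\mathfrak p_1,\mathfrak p_2$, respectively, and the numbers
$$\lambda_i=\frac{\delta^i_{\mathfrak p_1}(u_i)\,\delta^i_{\mathfrak p_2}(v_i)}{\xi^i_{\mathfrak p_0}(u_i,v_i)^2}\qquad(i\in[d])$$
are defined and pairwise distinct.

**Theorem 2.** *The assertions of Theorem 1 also hold if $S$ is $\beta$- or $\gamma$-contrastive.*

*Proof.* Let $Y$ be IC. Again it suffices to prove (2) on a dense subset of $D_S$. Fix $k$.

*The $\beta$-contrastive case.* Suppose that $b_ib_j\ne0$ on a box $U\subseteq D_S$ for some $i\neq j$, and choose $\tilde U,\mathfrak p,\mathfrak p'$ accordingly. For $u\in\prod_l\pi_l(\tilde U)\subseteq U$, the point $(u,u)$ is regular for both time pairs. With $q,q'$ the corresponding numbers from Lemma 3, equation (4) gives, at $u$,
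$$\delta^i_{\mathfrak p'}(u_i)\,\delta^j_{\mathfrak p}(u_j)\,b_ib_j=qq'a_ia_j=\delta^i_{\mathfrak p}(u_i)\,\delta^j_{\mathfrak p'}(u_j)\,b_ib_j .$$
Cancel $b_ib_j$ and fix $u_j$ with $\delta^j_{\mathfrak p}(u_j)\ne0$. Then $\delta^i_{\mathfrak p'}$ is a constant multiple of $\delta^i_{\mathfrak p}$ on $\pi_i(\tilde U)$, a contradiction. So (2) holds on the interior of $D_S$.

*The $\gamma$-contrastive case.* Let $u\in\mathcal U$, and let $q_0,q_1,q_2$ be given by Lemma 3 at the three regular points. Take any $i$ with $b_i(u)\ne0$, and write $\lambda_i=\delta_1\delta_2/\xi^2$ for short. Then
$$q_0a_i(v)=\xi\, b_i(u),\quad q_0a_i(u)=\xi\, b_i(v),\quad q_1a_i(u)=\delta_1b_i(u),\quad q_2a_i(v)=\delta_2b_i(v).$$
The first equation shows that $q_0\ne0$. Using the first, fourth, second and third in turn,
$$q_1q_2\,\xi^2b_i(u)=q_0q_1q_2\,\xi\,a_i(v)=q_0q_1\delta_2\,\xi\,b_i(v)=q_0^2q_1\delta_2\,a_i(u)=q_0^2\,\delta_1\delta_2\,b_i(u).$$
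Thus $\lambda_i=q_1q_2/q_0^2$, a number that does not depend on $i$. As the $\lambda_i$ are distinct, at most one $b_i(u)$ is non-zero. So (2) holds on $\mathcal U$. ∎

**Remark 4.3.** Path continuity serves only to keep each path in one component of $D_S$. The conclusion $h\circ f\in\mathrm{DP}_d(D_S)$ therefore holds for discrete-time sources by the same proofs.

### 4.4. Related Work

The theorems and the three source classes are due to Schell and Oberhauser [9]. Expressing independence through vanishing cross-derivatives of a log-density is an established technique, see Lin [8]. The idea of taking the two derivatives at different times, which removes the Jacobian determinants, comes from Hyvärinen and Morioka [4]. So do the Gaussian-like exceptional case and the quotients $\lambda_i$ for a single time pair. Lemma 2 is standard (cf. [9, Lemma A.2]), and our final integration is that of [9, Lemma A.1].

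The proofs in [4, 9] work with the congruence
$$J_\varrho(u)^\top\Lambda_q\,J_\varrho(v)=\Lambda_\xi,\qquad \Lambda_q,\Lambda_\xi\text{ diagonal}.$$
Equations (4) and (5) are the entries of this relation and of its transpose, once one Jacobian is moved to the other side. Our contribution is to use these entries directly and solve them for $\xi^i$ along a line. This replaces the regression lemma [9, Lemma 2], both separation lemmas [9, Lemmas A.3, A.4], and the separate appendix for $\beta$-contrastive sources.

Hälvä et al. [2, Theorem 2] prove a closely related result for $C^2$ mixtures of sources with a time-independent marginal law. They allow more than two times and manifold-valued observations, which we do not treat, and their statement already omits the diagonal condition of Remark 4.1. Their proof also builds on the method of [4]; see the survey [3, Sections 3.2 and 5.3] for its relation to the eigenvalue proof of linear ICA. The step-by-step comparison above is with [9].

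Showing that products of two Jacobian entries vanish is also the last step of the arguments in [6, 7, 10], where it follows from linear independence assumptions. The closest of these to our setting is [10, Theorem 1]. It needs third derivatives of the densities and admits no Gaussian component, so it does not yield Theorem 1.

## 5. Conclusion

Identifiability for all three source classes of [9] follows from the scalar relations (4) and (5). They become visible when the two-time log-density is written in source coordinates at one time and in demixed coordinates at the other. Each transformation is then differentiated only once, and the sources can be compared two at a time.

## Appendix A. Auxiliary Proofs and an Example

### A.1. Proof of Lemma 1

Choose a product $K=\prod_lK_l$ of closed cubes around the point, on which $p$ is positive and continuous. For $z_l\in K_l$ put
$$p_l(z_l)=\frac{1}{\prod_{r\ne l}\mathbb P(Z_r\in K_r)}\int_{\prod_{r\neq l}K_r}p(z)\prod_{r\ne l}\mathrm dz_r .$$
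This function is positive and continuous, and by independence it is a density of $Z_l$ on $K_l$. Then $p$ and $\prod_lp_l$ are continuous densities of the same measure on $K$, so they coincide. ∎

### A.2. Proof of Lemma 2

By continuity, (2) holds on all of $D_S$. There each column of the invertible matrix $J_\varrho^{-1}$ has exactly one non-zero entry, so $J_\varrho^{-1}$ and $J_\varrho$ are monomial matrices. Non-zero entries stay non-zero nearby. Hence the permutation $\sigma$ defined by $\partial_{\sigma(k)}\varrho_k\ne0$ is locally constant on $D_S$, and thus constant on each connected component $C$.

As $C$ is convex, for $u,u'\in C$ we have
$$\varrho_k(u')-\varrho_k(u)=\big(u'_{\sigma(k)}-u_{\sigma(k)}\big)\int_0^1\partial_{\sigma(k)}\varrho_k\big(u+r(u'-u)\big)\,\mathrm dr .$$
Therefore $\varrho_k(u)=\alpha_k(u_{\sigma(k)})$ on $C$ for some function $\alpha_k$. Every non-degenerate compact subinterval of $\pi_{\sigma(k)}(C)$ is the projection of a segment in $C$. Parametrising this segment by its $\sigma(k)$-th coordinate shows that $\alpha_k$ is $C^1$ with derivative $\partial_{\sigma(k)}\varrho_k\neq0$. So $\varrho\in\mathrm{DP}_d(D_S)$.

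Almost surely, $S_t$ lies in the closed set $D_S$ for all rational $t$, and hence for all $t$. The path is connected, so it lies in a single component. This gives $Y=\varrho(S)\in\mathrm{DP}_d\cdot S$. ∎

### A.3. The Converse Fails for Path-Dependent Scalings

Let $(A,B)$ have density $\zeta(x,y)=x+y$ on $(0,1)^2$. Its mixed log-derivative $\xi=-(x+y)^{-2}$ has no zero.

This density is strictly non-Gaussian. Indeed, if it were pseudo-Gaussian on a rectangle, the mixed second differences of $\log\zeta$ there would be products $\pm\Delta\varsigma_3(x)\,\Delta\varsigma_3(y)$. In the limit this gives $\xi(x,y)\xi(x',y')=\xi(x,y')\xi(x',y)$, which holds only when $(x-x')(y-y')=0$.

Let $Z^1,Z^2$ be independent copies of $Z_t=A+\min(2t,1)(B-A)$, $t\in[0,1]$. Let $\varepsilon$ be an independent fair coin with values in $\{0,1\}$, and put
$$S=(Z^1+2\varepsilon,\,Z^2),\qquad\text{so that}\qquad D_S=\big([0,1]\cup[2,3]\big)\times[0,1].$$
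Assumption 1 holds. With $D_{(0,1/2)}=(0,1)^2$ and $D_{(0,1)}=(2,3)\times(0,1)$, the process $S$ is $\alpha$-contrastive, also in the sense of [9].

Take $f=\mathrm{id}$ and $h(u)=(u_1,u_2+\chi(u_1))$, where $\chi$ is smooth, equal to $0$ on $(-\infty,1]$ and equal to $2$ on $[2,\infty)$. Then $h$ is a diffeomorphism of $\mathbb R^2$ that acts as a translation on each component of $D_S$. Hence $h\circ f\in\mathrm{DP}_2(D_S)$, and $h(X)\in\mathrm{DP}_2\cdot S$ almost surely. However,
$$h(X)=(Z^1+2\varepsilon,\,Z^2+2\varepsilon)$$
is not IC, because each of its components determines $\varepsilon$. ◆
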